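\documentclass[journal,onecolumn,10pt]{IEEEtran}
\usepackage{amsmath,amssymb,amsthm}
\newtheorem{Theorem}{Theorem}
\newtheorem{Lemma}{Lemma}
\newtheorem{Remark}{Remark}
\newcommand{\cA}{\mathcal{A}}
\newcommand{\F}{\mathbb{F}}
\newcommand{\Ex}{\mathbb{E}}
\newcommand{\I}{\mathrm{I}}
\newcommand{\II}{\mathrm{II}}
\newcommand{\tcut}{\tau_{\mathrm{cut}}}
\newcommand{\tsh}{\tau_{\mathrm{Sh}}}
\newcommand{\tlin}{\tau_{\mathrm{lin}}}
\newcommand{\trt}{\tau_{\mathrm{rt}}}

\begin{document}
\title{Quadratic Coding Gaps and the Looseness of the Shannon Bound on the Three-Node Wiretap Network}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
A source sends a message $M$ to a destination through one relay, using $n_1$ parallel channels on the first hop and $n_2$ on the second. A key $K$ generated at the source must hide $M$ perfectly from each of a given family of channel sets. The destination recovers $M$ (Class-I), or both $M$ and $K$ (Class-II). Cheng and Tan found that routing can exceed the minimum of $H(K)/H(M)$ by a factor of $3/2$. They conjectured that the minimum always equals the Shannon bound and is achieved by linear codes. We disprove both parts of the conjecture in both classes. For every $t>0$, on networks with sufficiently many channels, there are wiretap patterns for which nonlinear codes approach the ratio $t$, while linear codes of any length over any finite field need nearly $t^2+2t$. The same gap occurs between linear codes and routing, and neither gap can be larger. The Shannon bound can be strictly loose in Class-I, and loose by an unbounded factor in Class-II. For the first hard Class-II $(3,3)$ example of Cheng and Tan, whose Shannon bound is $7/3$, we show that every code needs at least $33/14$ and that the linear optimum is $5/2$. Finally, routing is optimal on every $(2,n)$ network.
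\end{abstract}

\section{Introduction}

\subsection{A Key-Size Problem on Three Nodes}
Consider a source $\mathsf S$, a relay $\mathsf R$ and a destination $\mathsf D$. There are $n_1$ noiseless channels from $\mathsf S$ to $\mathsf R$ and $n_2$ from $\mathsf R$ to $\mathsf D$, none with a capacity limit. Each of several non-colluding wiretappers reads a fixed set of channels. The source encodes a message $M$ together with a key $K$, which is the only other randomness in the network, so that no wiretapper learns anything about $M$. We ask for the smallest possible value $\tau$ of $H(K)/H(M)$.

With a single hop, the answer is given by a small linear program. This paper measures how much changes when the second hop is added.

\subsection{Related Results}

\subsubsection{Wiretap Networks}
The wiretap network is due to Cai and Yeung \cite{CaiYeung}. For arbitrary wiretap sets, Cheng and Yeung \cite{ChengYeung} proved a cut-set bound on $\tau$ that is tight for one hop. The secrecy capacity of general networks with capacity limits is hard to determine \cite{Cui,Huang}, but the reductions that show this use both the topology and the capacities.

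The closest work is that of Cheng and Tan \cite{CT}, who posed the three-node problem and examined all $(3,3)$ patterns by computer. In their examples, routing needs up to $3/2$ times the optimal key. They left open two hard $(3,3)$ patterns and the optimality of routing on $(2,n)$ networks with $n\ge4$. They also conjectured that, on all $(n_1,n_2)$ networks, the bound given by Shannon-type inequalities is tight and is achieved by linear codes. We know of no later progress on these questions.

\subsubsection{Limits of Linear Codes}
Dougherty, Freiling and Zeger \cite{DFZ05} showed that linear network codes are insufficient, by joining two networks that require different characteristics. In index coding, Lubetzky and Stav \cite{LS} used two characteristics to obtain large gaps for scalar linear codes. Blasiak, Kleinberg and Lubetzky \cite{BKL} obtained polynomial gaps for vector linear codes through lexicographic products. We borrow both the use of two characteristics and the use of lexicographic products.

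\subsubsection{Non-Shannon-Type Inequalities}
The inequality of Zhang and Yeung \cite{ZY} shows that Shannon bounds can be loose in network coding \cite{DFZ07}, secret sharing \cite{BLP} and index coding \cite{BKL,SunJafar}. Most of these examples come from the V\'amos matroid. They all prescribe decoding requirements for many receivers, whereas the present network has one message and one destination.

\subsection{The Questions We Answer}
The known bounds on $\tau$ form a chain:
\[
\text{cut-set}\ \le\ \text{Shannon}\ \le\ \tau\ \le\ \text{linear}\ \le\ \text{routing}.
\]
The conjecture of \cite{CT} says that the three middle terms coincide. We study the following question.
\begin{quote}
\emph{How far can $\tau$ be from the Shannon bound, from the best linear code, and from routing?}
\end{quote}

\subsection{Main Contributions and Techniques}
Routing never needs a ratio above $\tau^2+2\tau$. Our main result, Theorem~\ref{thm:quad}, shows that this estimate is asymptotically attained at every positive value of $\tau$ as the number of channels grows. The whole gap can lie between linear codes and routing. It can also lie between nonlinear and linear codes. The wiretap sets are unions of cosets in $\F_p^d$. A Reed--Muller code handles them almost optimally, while a Fourier argument shows that linear codes in any other characteristic do essentially no better than routing.

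Theorem~\ref{thm:shannon} shows that the Shannon bound can be loose in both decoding classes, and by an unbounded factor when the destination must also recover the key. The proof embeds an index coding problem in a special wiretap pattern, for which Shannon solutions can be multiplied.

Theorem~\ref{thm:example} shows that the conjecture already fails for the first hard example of \cite{CT}, and finds the linear optimum of that example. Theorem~\ref{thm:two} settles the $(2,n)$ problem.

\subsection{Paper Organization}
Section~\ref{sec:model} gives the model and three auxiliary lemmas. Section~\ref{sec:quad} treats routing and linear codes, Section~\ref{sec:shannon} the Shannon bound, and Section~\ref{sec:small} the small networks. Section~\ref{sec:end} concludes.

\section{Problem Formulation}\label{sec:model}
We use the model of \cite{CT}. A set of channels also denotes the tuple of random variables that it carries.
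\begin{enumerate}
\item The channel set is $E=X\cup Y$. The layer $X$ joins $\mathsf S$ to $\mathsf R$, and the layer $Y$ joins $\mathsf R$ to $\mathsf D$.
\item $M$ and $K$ are independent and uniform on finite sets, and $H(M)>0$. The encoders satisfy $H(X|M,K)=0$ and $H(Y|X)=0$. All alphabets may be chosen freely.
\item Class-I requires $H(M|Y)=0$. Class-II requires $H(M,K|Y)=0$.
\item A \emph{wiretap pattern} is a nonempty family $\cA\subseteq2^E$ in which no member contains a whole layer. Secrecy requires $I(M;A)=0$ for all $A\in\cA$.
\item $\tau$ is the infimum of $H(K)/H(M)$ over all codes. A superscript $\I$ or $\II$ indicates the class.
\end{enumerate}
Every Class-II code is a Class-I code. In both classes, Shannon-type inequalities give
\begin{equation}\label{eq:basic}
H(E)=H(X)\le H(M)+H(K),\qquad H(M)\le H(Y|A)\quad(A\in\cA).
\end{equation}

\subsection{The Cut-Set, Shannon, Linear and Routing Bounds}
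A \emph{polymatroid} is a nondecreasing submodular set function $h$ with $h(\emptyset)=0$. We write $h(S|T)=h(S\cup T)-h(T)$. The Shannon bound $\tsh$ is the minimum of $h(K)/h(M)$ over polymatroids on $E\cup\{M,K\}$ that satisfy the above information constraints.

A code is \emph{linear} if $M$, $K$ and the channel inputs are vectors of arbitrary lengths over one finite field, and the encoders are linear. The infimum over such codes, over all finite fields, is $\tlin$.

Let $m_X=\max_\mu\min_{A}\mu(X\setminus A)$, where $\mu$ ranges over the distributions on $X$, and define $m_Y$ likewise. After normalization, the cut-set and routing bounds of \cite{CT} are
\[
1+\tcut=\frac1{\min(m_X,m_Y)},\qquad
\frac1{1+\trt}=\max_\mu\min_{A}\ \mu\big((X\setminus A)\times(Y\setminus A)\big),
\]
where the last $\mu$ ranges over the distributions on the set $X\times Y$ of paths. In each class, $\tcut\le\tsh\le\tau\le\tlin\le\trt$ \cite{CT}. A product distribution on the paths gives $1+\trt\le1/(m_Xm_Y)$. Hence
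\begin{equation}\label{eq:quad}
\trt\le\tcut^2+2\tcut .
\end{equation}

\subsection{Choosing the Message Last}
The next three lemmas allow us to design the channel variables first and to add $M$ and $K$ afterwards. The first is the usual argument of \cite{CaiYeung}.

\begin{Lemma}\label{lem:lin}
Let each channel carry some linear forms on $\F^\nu$, where $\F$ is a finite field. Suppose that each layer has rank $\nu$ and each $A\in\cA$ has rank at most $\kappa$, an integer less than $\nu$. Then some Class-II linear code over an extension of $\F$ has ratio $\kappa/(\nu-\kappa)$.
\end{Lemma}
\begin{proof}
Over a large enough extension, choose $\nu-\kappa$ forms one at a time so that, for every $A$, they are independent modulo the span of $A$. Each choice only has to avoid $|\cA|$ proper subspaces. Let $M$ consist of these forms, and let $K$ complete them to a basis.
\end{proof}

For nonlinear codes we use the sunflower lemma of \cite{ALWZ} in the form of \cite[Theorem 1]{BCW}. There is a constant $C_0\ge4$ such that, for $q,k\ge2$, every family of at least $(C_0q\log k)^k$ distinct $k$-element sets has $q$ members whose pairwise intersections all coincide.

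\begin{Lemma}\label{lem:sun}
Let each channel carry a function on a finite set $\Omega$. Suppose that each layer determines $\omega\in\Omega$ and each $A\in\cA$ takes at most $k$ values, where $k\ge2$. If $q=\lfloor|\Omega|/(C_04^{|\cA|}k\log k)\rfloor\ge2$, then there is a Class-II code with $H(M)=\log q$ and $H(K)\le\log k$.
\end{Lemma}
\begin{proof}
There are at least $(|\Omega|/k)^k$ subsets of $\Omega$ of size $k$. For a fixed $A$, the histogram of the values of $A$ on such a subset has at most $\binom{2k-1}{k}\le4^k$ possibilities. So at least $(C_0q\log k)^k$ subsets share the same histogram for every $A$. Choose $q$ of them with a common pairwise intersection, and delete that intersection. This leaves $q$ disjoint nonempty sets of equal size, which still have equal histograms. Let $M$ select one of these sets and let $K$ select an element $\omega$ of it. The distribution of $A$ does not depend on $M$, and both $\mathsf R$ and $\mathsf D$ recover $\omega$.
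\end{proof}

If $|X|=|Y|=n$, we call a polymatroid $h$ on $X\cup Y$ a \emph{linking} when $h(e)\le1$ for every channel $e$ and $h(X)=h(Y)=h(X\cup Y)=n$. In that case $h(S)=|S|$ for every subset $S$ of a layer.

\begin{Lemma}\label{lem:link}
If a linking satisfies $h(A)\le(1-\theta)n$ for all $A\in\cA$, where $\theta>0$, then $1+\tsh^{\I}\le1+\tsh^{\II}\le1/\theta$.
\end{Lemma}
\begin{proof}
Adjoin $M$ and $K$ as independent elements of ranks $\theta n$ and $(1-\theta)n$, and truncate all values at $n$. The result is a polymatroid that extends $h$ and meets every Class-II constraint.
\end{proof}

\section{On the Sub-optimality of Routing and of Linear Codes}\label{sec:quad}

\begin{Theorem}\label{thm:quad}
Let $t>0$ and $\varepsilon>0$.
\begin{enumerate}
\item[(a)] Some $(n,n)$ network has a wiretap pattern with $\tlin^{\II}\le t+\varepsilon$ and $\trt\ge t^2+2t-\varepsilon$.
\item[(b)] Some $(n,n)$ network has a wiretap pattern with $\tau^{\II}\le t+\varepsilon$ and $\tlin^{\I}\ge t^2+2t-\varepsilon$.
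\end{enumerate}
\end{Theorem}
The upper bounds are in Class-II and the lower bounds hold in Class-I, so both separations hold in both classes. By \eqref{eq:quad}, the value $t^2+2t$ cannot be increased for any $t$.

\subsection{Coset Patterns and a Reed--Muller Code}
Fix a prime $p$ and let $Z=\F_p^d$. For $z\in Z$, let $|z|$ be the integer sum of its coordinates, each taken in $\{0,\dots,p-1\}$. The channels are
\[
X=\{z:|z|<(p-1)d/2\},\qquad Y=\{z:|z|>(p-1)d/2\}.
\]
The map $z\mapsto(p-1,\dots,p-1)-z$ exchanges the two layers. By the central limit theorem, their common size is $n=(\frac12+o(1))p^d$ as $d\to\infty$.

For $r\le d$ and $0<\theta<1$, let $\cA_p(d,r,\theta)$ consist of all sets $U\cap E$ such that $U\subseteq Z$ is a union of cosets of one subspace of codimension $r$, and $|U|\le(1-\theta)p^d$.

\begin{Lemma}\label{lem:rm}
Fix $p$, $r$ and $\theta$. There is a linear bijection $T_p:\F_p^X\to\F_p^Y$ such that, when the relay applies $T_p$, every member of $\cA_p(d,r,\theta)$ has rank at most $(1-\theta+o(1))n$ as $d\to\infty$. In particular, for large $d$ no member contains a layer.
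\end{Lemma}
\begin{proof}
Let $\mathcal P$ be the space of polynomial functions on $Z$ of total degree less than $(p-1)d/2$. Counting reduced monomials gives $\dim\mathcal P=n$. Let channel $z$ carry the value at $z$ of an element of $\mathcal P$.

For $u\in X$, the polynomial $\prod_i\binom{z_i}{u_i}$ lies in $\mathcal P$. It equals $1$ at $u$, and it vanishes unless $z\ge u$ coordinatewise. So evaluation on $X$ has a unitriangular matrix and is bijective. Since $\mathcal P$ is invariant under affine substitutions, evaluation on $Y$ is bijective too. This defines $T_p$.

On a coset of codimension $r$, the elements of $\mathcal P$ restrict to polynomials in $d-r$ variables of degree less than $(p-1)d/2$. Because $r$ is fixed, the central limit theorem shows that these polynomials span a space of dimension $(\frac12+o(1))p^{d-r}$. A wiretap set is covered by at most $(1-\theta)p^r$ such cosets.
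\end{proof}

\subsection{A Rank Inequality in the Other Characteristics}
In this subsection $\F$ is a finite field of characteristic different from $p$. Field extension preserves ranks, so we may assume that $\F$ contains a primitive $p$th root of unity $\zeta$.

Let $V=\bigoplus_{z\in Z}V_z$ be a finite-dimensional space over $\F$, and put $V_S=\bigoplus_{z\in S}V_z$. For $\varphi:Z\to\F_p$, let $[\varphi]$ be the operator that multiplies $V_z$ by $\zeta^{\varphi(z)}$. For a subspace $W$ and an invertible operator $g$, define
\[
\delta_W(g)=\dim W-\dim(W\cap g^{-1}W).
\]
This quantity is additive over direct sums. It also satisfies $\delta_W(g^{-1})=\delta_W(g)$ and $\delta_W(gg')\le\delta_W(g)+\delta_W(g')$.

The next lemma is related to the theorems that an almost invariant subspace is close to an invariant one \cite{Wagner,KP,PR}. We need an averaged version, which we prove by the Fourier device of Bernstein and Vazirani \cite{BV}.

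\begin{Lemma}\label{lem:fourier}
For every subspace $W\subseteq V$ and every function $\varphi:Z\to\F_p$,
\[
\delta_W([\varphi])\le4\,\Ex_a\,\delta_W([a]),
\]
where $a$ is a uniformly random linear form on $Z$.
\end{Lemma}
\begin{proof}
Let $(e_u)_{u\in Z}$ be the standard basis of $\F^Z$, and put $\widetilde W=W\otimes\F^Z$. Define $g$ on $V\otimes\F^Z$ by $g(v\otimes e_u)=v\otimes e_{u+z}$ for $v\in V_z$. Since $p\ne0$ in $\F$, the vectors $\hat e_a=\sum_u\zeta^{-a(u)}e_u$ form a basis of $\F^Z$. We have $g(v\otimes\hat e_a)=[a]v\otimes\hat e_a$, and therefore $\delta_{\widetilde W}(g)=\sum_a\delta_W([a])$.

For $\psi:Z\to\F_p$, the operator $g_\psi(v\otimes e_u)=\zeta^{\psi(u)}v\otimes e_u$ preserves $\widetilde W$. Moreover, $g^{-1}g_\psi g\,(v\otimes e_u)=[\psi(u+\cdot)]v\otimes e_u$. Hence
\[
\sum_u\delta_W([\psi(u+\cdot)])\le2\sum_a\delta_W([a]).
\]
Averaging over a uniformly random function $\psi$ gives $\Ex_\psi\delta_W([\psi])\le2\Ex_a\delta_W([a])$. Finally, $[\varphi]=[\psi][\varphi-\psi]$, and $\varphi-\psi$ is also uniformly random.
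\end{proof}

Fix an integer $m\ge1$ and define a random set $C\subseteq Z$ in two steps. First choose $k\in\{1,\dots,m\}$ with probability proportional to $p^k$. Then let $C$ be the common zero set of $k$ independent, uniformly random affine functions. Each point lies in $C$ with probability
\[
\gamma=m\Big/\sum_{k=1}^mp^k .
\]
Two distinct points both lie in $C$ with probability $\sum_kp^{-k}/\sum_kp^k\le\gamma/m$.

\begin{Lemma}\label{lem:mi}
Suppose that a linear code over $\F$ sends $s$ field symbols in total on $E$. For every fixed $O\subseteq E$, with entropy measured in field symbols,
\[
\Ex_C\,I(X\cap C;\,Y\cap C\,|\,O)\le4s\gamma/m .
\]
\end{Lemma}
\begin{proof}
Let $V_z$ have one formal basis vector for each symbol on channel $z$, and let $V_z=0$ for $z\notin E$. Then $\dim V=s$. Let $\Lambda\subseteq V$ consist of the combinations of symbols that, as linear forms in $(M,K)$, lie in the span of $O$. For $S\subseteq E$,
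\begin{equation}\label{eq:null}
H(S|O)=\dim V_S-\dim(\Lambda\cap V_S).
\end{equation}
Take independent uniform linear forms $a_1,\dots,a_{m+1}$ on $Z$. Put $W_k=\bigoplus_Q(\Lambda\cap V_Q)$, where $Q$ runs over the $p^k$ fibers of $(a_1,\dots,a_k)$, some of which may be empty.

Let $\varphi$ be the indicator function of $Y$. Since $\zeta\ne1$, we have $W_k\cap[\varphi]^{-1}W_k=(W_k\cap V_X)\oplus(W_k\cap V_Y)$. Together with \eqref{eq:null}, this gives
\[
\sum_QI(X\cap Q;Y\cap Q|O)=\delta_{W_k}([\varphi]).
\]
The subspace $W_{k+1}$ lies in $W_k$ and is invariant under $[a_{k+1}]$. So $\delta_{W_k}([a_{k+1}])\le\dim W_k-\dim W_{k+1}$. As $a_{k+1}$ is independent of $W_k$, Lemma~\ref{lem:fourier} yields
\[
\sum_{k=1}^m\Ex\,\delta_{W_k}([\varphi])\le4\sum_{k=1}^m\Ex\,(\dim W_k-\dim W_{k+1})\le4s .
\]
Given $k$, the set $C$ is distributed as a uniformly chosen fiber $Q$. The expectation in the lemma is therefore $\gamma/m$ times the sum on the left.
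\end{proof}

\subsection{The Converse for Linear Codes}

\begin{Lemma}\label{lem:conv}
Let $p$ be prime and $0<\eta<\theta<1$. There is an $r$ such that, for all $d\ge r$, every Class-I linear code for $\cA_p(d,r,\theta-\eta)$ over a field of characteristic different from $p$ satisfies
\[
H(M)\le(\theta^2+\eta)H(M,K).
\]
\end{Lemma}
\begin{proof}
Let $m$ be large, and put $L=\lceil\gamma^{-1}\ln(1/\theta)\rceil$ and $r=mL$. Take independent copies $C_1,\dots,C_L,C_1',\dots,C_L'$ of $C$. Let $U=\bigcup_iC_i$ and $U'=\bigcup_iC_i'$. As $m\to\infty$, we have $\gamma\to0$, $L\gamma\to\ln(1/\theta)$ and $\theta_m:=(1-\gamma)^L\to\theta$.

\emph{Step 1: $U\cap E$ is usually a wiretap set.} The set $U$ is a union of cosets of a subspace of codimension $r$. The density of $Z\setminus U$ has mean $\theta_m$. Its second moment is at most $p^{-r}+(1-2\gamma+\gamma/m)^L$, which tends to $\theta^2$. By Chebyshev's inequality, $U\cap E$ belongs to the pattern with probability at least $\pi_m$, where $\pi_m\to1$ and $\pi_m$ does not depend on $d$. By \eqref{eq:basic},
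\begin{equation}\label{eq:s1}
\pi_mH(M)\le\Ex\,H(Y\,|\,X\cap U,\,Y\cap U).
\end{equation}

\emph{Step 2: the two layers can be tapped independently.} Let $\nu=H(M,K)$. In each layer, keep a basis of the transmitted symbols and discard the others. This preserves decoding and secrecy, so we may assume from the outset that at most $2\nu$ symbols are sent.

On the layer $Y$ only, replace $C_i$ by $C_i'$, for one index $i$ at a time. At step $i$, fix all the random sets other than $C_i$ and $C_i'$, and let $O$ be the set of channels that they currently contribute. By subadditivity and Lemma~\ref{lem:mi},
\begin{align*}
\Ex\,H(X\cap C_i,\,Y\cap C_i'\,|\,O)&\le\Ex\,H(X\cap C_i|O)+\Ex\,H(Y\cap C_i|O)\\
&\le\Ex\,H(X\cap C_i,\,Y\cap C_i\,|\,O)+8\nu\gamma/m .
\end{align*}
Summing over $i$ gives $\Ex H(X\cap U,Y\cap U')\le\Ex H(X\cap U,Y\cap U)+8L\nu\gamma/m$. Subtracting both sides from $\Ex H(X\cap U,Y)$, we obtain
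\begin{equation}\label{eq:s2}
\Ex\,H(Y|X\cap U,Y\cap U)\le\Ex\,H(Y|X\cap U,Y\cap U')+8L\nu\gamma/m .
\end{equation}

\emph{Step 3: each layer contributes a factor $\theta_m$.} Order the channels $y_1,y_2,\dots$ of $Y$. For a fixed set $O$, the chain rule gives
\[
H(Y|O,Y\cap U')\le\sum_{j:\,y_j\notin U'}H(y_j|O,y_1,\dots,y_{j-1}).
\]
The right side has expectation $\theta_mH(Y|O)$. The same argument applies to $X$. Since $U'$ is independent of $U$, and $Y$ is a function of $X$,
\begin{equation}\label{eq:s3}
\Ex\,H(Y|X\cap U,Y\cap U')\le\theta_m\Ex\,H(X|X\cap U)\le\theta_m^2\nu .
\end{equation}
By \eqref{eq:s1}--\eqref{eq:s3}, $H(M)/\nu\le(\theta_m^2+8L\gamma/m)/\pi_m$. This bound tends to $\theta^2$ as $m\to\infty$.
\end{proof}

\subsection{Proof of Theorem~\ref{thm:quad}}
Put $\theta=1/(1+t)$. Choose $0<\eta<\theta/2$ so small that
\[
\frac1{\theta-2\eta}\le1+t+\varepsilon,\qquad\frac1{\theta^2+\eta}\ge(1+t)^2-\varepsilon .
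\]
Let $\rho=1-\theta+2\eta$, so that $\rho/(1-\rho)\le t+\varepsilon$. For each $p\in\{2,3\}$, take $r$ from Lemma~\ref{lem:conv} and then take $d$ large in Lemma~\ref{lem:rm}. We obtain a pattern $\cA_p=\cA_p(d,r,\theta-\eta)$, on layers $X_p$ and $Y_p$ of size $N_p$, with two properties.
\begin{enumerate}
\item[(i)] Under $T_p$, every wiretap set has rank at most $\rho N_p$.
\item[(ii)] Every Class-I linear code in characteristic different from $p$ has ratio at least $t^2+2t-\varepsilon$.
\end{enumerate}

\emph{Part (a).} Use $\cA_2$. Property (i) and Lemma~\ref{lem:lin} give $\tlin^{\II}\le t+\varepsilon$. For the lower bound, take a rational optimal distribution on the paths, and route independent $\F_3$-symbols in these proportions. By Lemma~\ref{lem:lin}, a linear code in characteristic $3$ achieves $\trt$. Now apply (ii).

\emph{Part (b).} Take the layers $X_2\times X_3$ and $Y_2\times Y_3$. For each $A\in\cA_2$, one wiretapper reads all channels whose first coordinate is in $A$. For each $A\in\cA_3$, one wiretapper reads all channels whose second coordinate is in $A$.

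If we merge the channels that share a first coordinate, a linear code for this pattern becomes a linear code for $\cA_2$. Merging by the second coordinate gives one for $\cA_3$. The characteristic differs from at least one of $2$ and $3$, so (ii) gives the bound on $\tlin^{\I}$.

To build a nonlinear code, fix $s$, choose $s'$ with $2^s\le3^{s'}\le3\cdot2^s$, and fix an injection $\F_2^s\to\F_3^{s'}$. Let $\Omega$ be the set of $X_2\times X_3$ arrays over $\F_2^s$. The first layer carries the array. The relay performs three steps.
\begin{enumerate}
\item It applies $T_2$ to every column, which gives an intermediate $Y_2\times X_3$ array.
\item It maps every entry into $\F_3^{s'}$ by the injection.
\item It applies $T_3$ to every row and sends the resulting $Y_2\times Y_3$ array.
\end{enumerate}
Here $T_p$ acts separately on each coordinate of the entries. All three steps are injective.

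The view of a wiretapper $A\in\cA_2$ is determined by the rows indexed by $A$ in the input and intermediate arrays. By (i), applied to each column, it takes at most $2^{s\rho N_2N_3}$ values. The view of a wiretapper $A\in\cA_3$ is determined by the columns indexed by $A$ in the intermediate and output arrays. By (i), applied to each row, it takes at most $3^{s'\rho N_2N_3}$ values.

Apply Lemma~\ref{lem:sun} with $|\Omega|=2^{sN_2N_3}$ and $k=\lceil(3\cdot2^s)^{\rho N_2N_3}\rceil$. Letting $s\to\infty$ gives $\tau^{\II}\le\rho/(1-\rho)\le t+\varepsilon$. \qed

\section{On the Looseness of the Shannon Bound}\label{sec:shannon}

\begin{Theorem}\label{thm:shannon}
There are constants $N'>N>1$ and wiretap patterns $\mathcal B_1,\mathcal B_2,\dots$ such that $\mathcal B_k$ has
\[
1+\tsh^{\II}\le N^k\qquad\text{and}\qquad1+\tau^{\II}\ge(N')^k .
\]
In particular, $\tau^{\II}/\tsh^{\II}$ is unbounded. The pattern $\mathcal B_1$ also has $\tsh^{\I}<\tau^{\I}$.
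\end{Theorem}

A polymatroid is \emph{almost entropic} if it is a limit of entropy functions. Such polymatroids form a closed convex cone \cite{Yeung}. The class is preserved by restriction and by merging elements. It is also preserved by conditioning, because a conditional entropy function is an average of entropy functions. We will repeatedly use the standard fact that $\min_U\Phi(S,U)$ is submodular in $S$ whenever $\Phi$ is submodular in the pair $(S,U)$.

\subsection{An Index Coding Gap That Survives Reversal}
Let $G$ be a loopless digraph on $V$, with out-neighborhoods $\Gamma(v)$. In index coding terms, $\Gamma(v)$ is the set of messages that interfere at receiver $v$. Let $G^*$ be $G$ with all arcs reversed.

A polymatroid $f$ on $V$ \emph{solves} $G$ if $f(v|\Gamma(v))\ge1$ for all $v$. It is \emph{coentropic} if $B\mapsto f(V\setminus B)$ is the sum of an almost entropic function, an additive function and a constant. Scaling, restriction, merging and conditioning all preserve this property, since complementation exchanges restriction with conditioning. Let $b(G)$ be the minimum of $f(V)$ over all solutions, and let $\beta(G)\ge b(G)$ be the infimum over coentropic solutions.

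In the lexicographic product $G\circ G'$, the vertex $(v,v')$ has out-neighborhood $(\Gamma(v)\times V')\cup(\{v\}\times\Gamma'(v'))$. Note that $(G\circ G')^*=G^*\circ G'^*$. The next lemma adapts the product theorems of \cite{BKL}.

\begin{Lemma}\label{lem:lex}
We have $b(G\circ G')\le b(G)b(G')$ and $\beta(G\circ G')\ge\beta(G)\beta(G')$. Moreover, $b(G)$ is attained by a solution with $f(v)\le1$ for all $v$.
\end{Lemma}
\begin{proof}
Let $f$ and $f'$ be optimal solutions, and put $b'=b(G')$. For $S\subseteq V\times V'$ with sections $S_v$, define
\[
F(S)=\min_{U\subseteq V}\Big(b'f(U)+\sum_{v\notin U}f'(S_v)\Big).
\]
The expression is submodular in $(S,U)$, because $f'$ is nondecreasing and submodular. So $F$ is a polymatroid, and $F(V\times V')\le b'b(G)$.

Let $S$ be the out-neighborhood of $(v,v')$, and let $U$ be a minimizer for $S\cup\{(v,v')\}$. If $v\notin U$, the same $U$ gives a value for $S$ that is smaller by at least $1$. If $v\in U$, use $U\cap\Gamma(v)$ for $S$. The first term then falls by at least $b'$, and the sum rises by $f'(\Gamma'(v'))\le b'-1$. Hence $F$ solves $G\circ G'$. Taking $G'$ to be a single vertex gives the last claim of the lemma.

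Now let $F$ be any coentropic solution of $G\circ G'$. For each $v$, the function $F(\,\cdot\,|\,\Gamma(v)\times V')$ on $\{v\}\times V'$ solves $G'$. Thus $F(\{v\}\times V'\,|\,\Gamma(v)\times V')\ge\beta(G')$. It follows that $U\mapsto F(U\times V')/\beta(G')$ is a coentropic solution of $G$.
\end{proof}

\begin{Lemma}\label{lem:index}
There are a digraph $G$ and an integer $\ell$ with $b(G)+b(G^*)\le\ell<\beta(G)$.
\end{Lemma}
\begin{proof}
We start from the usual V\'amos argument. The V\'amos matroid has rank $4$ on the four pairs $\{i,i'\}$, $1\le i\le4$. Its only dependent sets of size at most $4$ are the unions of pairs $i$ and $j$ with $ij\in\{12,13,14,23,24\}$.

Define a digraph $G_0$ with a separate vertex for each of the twelve entries of the ordered bases
\[
(1,1',2,3),\qquad(2,2',1,4),\qquad(3,3',4,4').
\]
Each entry points to the earlier entries of its own basis. For each of the five values of $ij$, add a test vertex that points to all entries from pairs $i$ and $j$.

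Assign to a vertex set the V\'amos rank of its entries plus its number of test vertices, truncated at $4$. This polymatroid solves $G_0$, so $b(G_0)\le4$.

Let $f$ be a coentropic solution of $G_0$, and let $i$ now stand for the set of all entries from pair $i$. The inequality of \cite{ZY} is
\[
2I(3;4)\le I(1;2)+I(1;34)+3I(3;4|1)+I(3;4|2).
\]
When it is expanded in joint entropies, constants and additive functions satisfy it with equality. We may therefore apply it to the values of $f$ on complements in $\{1,2,3,4\}$. This gives
\[
3f(12)+3f(23)+3f(24)+f(13)+f(14)\ge f(1)+4f(2)+f(34)+2f(123)+2f(124)+f(234).
\]
The three bases force $f(1),f(2)\ge2$ and $f(123),f(124),f(34)\ge4$. So the right side is at least $34$. The test vertices bound the left side by $11(f(V)-1)$. Hence $\beta(G_0)\ge45/11$.

Let $G$ be the $j$th lexicographic power of $G_0\circ G_0^*$, and put $b_*=b(G_0^*)\ge1$. By Lemma~\ref{lem:lex},
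\[
b(G)+b(G^*)\le2(4b_*)^j,\qquad\beta(G)\ge(45b_*/11)^j .
\]
For large $j$, the second bound exceeds the first by more than $1$.
\end{proof}

\subsection{The Basic Pattern}
Fix $G$ and $\ell$ from Lemma~\ref{lem:index}. Let $V$ be the vertex set of $G$, and put
\[
n=|V|,\qquad\sigma(v)=V\setminus(\Gamma(v)\cup\{v\}),\qquad N=n(n+1)+\ell .
\]
Each layer has $N$ channels, grouped into blocks as follows.
\begin{itemize}
\item $X$ has one channel $x_v$ for each $v\in V$, and a block $z$ of size $N-n$.
\item $Y$ has a block $y_v$ of size $n+1$ for each $v\in V$, and a block $c$ of size $\ell$.
\end{itemize}
The pattern $\mathcal B_1$ has one wiretap set $A_e$ for each channel $e$. This set contains the other $N-1$ channels of the layer of $e$. If $e=x_w$, it also contains every block $y_v$ with $w\notin\sigma(v)$. If $e\in y_w$, it also contains every $x_v$ with $v\ne w$.

\begin{Lemma}\label{lem:baseach}
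There is a linking $h_1$ with $h_1(A_e)\le N-1$ for all $e$.
\end{Lemma}
\begin{proof}
Take optimal solutions $f$ of $G$ and $f^*$ of $G^*$, with values at most $1$ on single vertices. We first treat each block as a single element. Let $S$ consist of the $x_v$ with $v\in I$, the $y_v$ with $v\in J$, and possibly $c$. Put $Q=I\cup\bigcup_{v\in J}\sigma(v)$, and define
\begin{align*}
g_0(S)&=(n+1)|J|+|I\setminus J|+\begin{cases}\ell,&c\in S,\\ f^*(I\cap J),&c\notin S,\end{cases}\\
g_1(S)&=|Q|+\begin{cases}f(V\setminus Q),&c\in S,\\0,&c\notin S.\end{cases}
\end{align*}

Consider the increments of $g_0$ when a new element is added to $S$.
\begin{itemize}
\item For $x_v$, the increment is $1$ if $v\notin J$. If $v\in J$, it is $f^*(v|I\cap J)$ when $c\notin S$, and $0$ when $c\in S$.
\item For $y_v$, it is $n$ plus the same expression with $I$ and $J$ exchanged.
\item For $c$, it is $\ell-f^*(I\cap J)$, which is at least $f(V)$.
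\end{itemize}
All of these are nonnegative and nonincreasing in $S$. So $g_0$ is a polymatroid.

For $g_1$, adding a new vertex $v$ to $Q$ gives the increment $1$ when $c\notin S$, and $1-f(v|V\setminus(Q\cup\{v\}))$ when $c\in S$. Adding $c$ gives $f(V\setminus Q)$. These are also nonnegative and nonincreasing. Each $y_v$ acts as a set of $x$'s, so $g_1$ is a polymatroid.

We claim that every increment of $g_1$ is at most the corresponding increment of $g_0$. The increments of $g_1$ for $y_v$, $c$ and $x_v$ are at most $n$, $f(V)$ and $1$, respectively. The last one is $0$ if $v\in Q$. So only $x_v$ with $v\in J\setminus Q$ needs checking.
\begin{itemize}
\item Suppose that $c\in S$. Since $\sigma(v)\subseteq Q$, we have $V\setminus(Q\cup\{v\})\subseteq\Gamma(v)$. As $f$ solves $G$, the increment of $g_1$ is $0$.
\item Suppose that $c\notin S$. Since $v\notin Q$, every $w\in I\cap J$ has $v\in\Gamma(w)$. As $f^*$ solves $G^*$, the increment of $g_0$ is $1$.
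\end{itemize}
This proves the claim. Thus $g_0-g_1$ is nondecreasing, and its largest value is $N-n$. It follows that
\[
g(S)=g_0(S),\qquad g(S\cup\{z\})=N-n+g_1(S)
\]
defines a polymatroid on all the blocks. Its value on each block is the size of that block, and $g(X)=g(Y)=g(E)=N$. Moreover, $g(y_v|z,x_{\sigma(v)})=0$ and $g(x_v|c,y_v)=0$.

For a set $S$ of individual channels, let $h_1(S)=\min_U(g(U)+|S\setminus U|)$, where $U$ ranges over the unions of blocks. By subadditivity, $h_1$ agrees with $g$ on unions of blocks. So $h_1$ is a linking. The two dependencies above show that $A_e$ has the same rank as its $N-1$ channels in the layer of $e$.
\end{proof}

\begin{Lemma}\label{lem:baseconv}
There is $N'>N$ such that every almost entropic $h$ on $E$ with $h(X)=h(E)$ satisfies $\min_eh(Y|A_e)\le h(E)/N'$.
\end{Lemma}
\begin{proof}
The almost entropic functions with $h(X)=h(E)=N$ form a compact set. So it suffices to show that none of them has $h(Y|A_e)\ge1$ for all $e$. Suppose that $h$ does.

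Then every channel has conditional rank at least $1$ given the rest of its layer. Each layer has $N$ channels and rank at most $N$. The chain rule therefore gives $h(S)=|S|$ for every subset $S$ of a layer. Also $h(A_e)\le N-1$, so $A_e$ is determined by its channels in the layer of $e$.

If $h(u|S)=h(u|S')=0$ for two subsets $S,S'$ of the same layer, then submodularity and $h(S)+h(S')=h(S\cup S')+h(S\cap S')$ give $h(u|S\cap S')=0$. Intersecting the dependencies supplied by the sets $A_e$, we obtain
\[
h(y_v|z,x_{\sigma(v)})=0,\qquad h(x_v|c,y_v)=0 .
\]
Hence $h(x_v|c,z,x_{\sigma(v)})=0$.

Since the channels of $X$ are independent, the function
\[
f(B)=h(c\,|\,z,x_{V\setminus B})=h(x_{V\setminus B}\,|\,c,z)+h(c|z)-|V\setminus B|
\]
is a coentropic polymatroid on $V$. It satisfies $f(v|\Gamma(v))=1-h(x_v|c,z,x_{\sigma(v)})=1$. Thus $\beta(G)\le f(V)\le h(c)=\ell$, contrary to the choice of $\ell$.
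\end{proof}

Lemmas~\ref{lem:link}, \ref{lem:baseach} and \ref{lem:baseconv}, together with \eqref{eq:basic}, give $1+\tsh^{\I}\le N<N'\le1+\tau^{\I}$ for $\mathcal B_1$. This is the last claim of Theorem~\ref{thm:shannon}.

\subsection{Amplification and Proof of Theorem~\ref{thm:shannon}}
In this subsection, $X_k$ and $Y_k$ denote the layers of $\mathcal B_k$. Put
\[
X_{k+1}=X_1\times X_k\times X_k,\qquad Y_{k+1}=Y_1\times Y_k\times Y_k .
\]
The pattern $\mathcal B_{k+1}$ has one wiretap set for each $e\in X_1\cup Y_1$ and each $B\in\mathcal B_k$.
\begin{itemize}
\item If $e\in X_1$, it consists of the channels whose first coordinate is in $A_e$ or whose \emph{second} coordinate is in $B$.
\item If $e\in Y_1$, it consists of the channels whose first coordinate is in $A_e$ or whose \emph{third} coordinate is in $B$.
\end{itemize}

\emph{Lower bound.} We show by induction that every almost entropic $h$ with $h(X_k)=h(Y_k)=h(E)$ has $h(E|B)\le h(E)/(N')^k$ for some $B\in\mathcal B_k$. The case $k=1$ is Lemma~\ref{lem:baseconv}.

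For $k+1$, first merge the channels by their first coordinate. Lemma~\ref{lem:baseconv} gives a channel $e$ such that the set $\widehat A$ of channels with first coordinate in $A_e$ satisfies $h(E|\widehat A)\le h(E)/N'$. Now condition $h$ on $\widehat A$, and merge by the second coordinate if $e\in X_1$, or by the third if $e\in Y_1$. Each layer still determines all the channels, so the induction hypothesis applies and completes the step. By \eqref{eq:basic}, $\mathcal B_k$ has $1+\tau^{\II}\ge(N')^k$.

\emph{Upper bound.} We construct linkings $h_k$ with $h_k(B)\le(1-N^{-k})|X_k|$ for all $B\in\mathcal B_k$. Lemma~\ref{lem:link} then finishes the proof. The case $k=1$ is Lemma~\ref{lem:baseach}.

We compose linkings as in Schrijver's product of linking systems \cite{Sch79}. If $g$ links $X$ to $P$ and $g'$ links $P$ to $Y$, put
\[
h(S)=\min_{W\subseteq P}\big(g((S\cap X)\cup W)+g'(W\cup(S\cap Y))-|W|\big).
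\]
This function is nondecreasing and submodular. Substitution gives $h(\emptyset)=0$, $h(e)\le1$ and $h(X)=h(Y)=h(X\cup Y)=|X|$. So $h$ is a linking.

Let $h_{k+1}$ be the composition of the three stages
\[
X_1\times X_k\times X_k\ \to\ X_1\times Y_k\times X_k\ \to\ Y_1\times Y_k\times X_k\ \to\ Y_1\times Y_k\times Y_k .
\]
Each stage is a direct sum of copies of $h_k$ or $h_1$, with one copy for each value of the two unchanged coordinates.

Consider the wiretap set given by $e\in X_1$ and $B\in\mathcal B_k$. In the two intermediate layers, choose the sets $W$ and $W'$ by the same rule: the first coordinate is in $A_e$, or the second is in $B$. The three stages contribute as follows.
\begin{enumerate}
\item In the first stage, a fraction $1-1/N$ of the copies are wholly included. The others are met in $B$. The contribution is at most $(1-N^{-k-1})|X_{k+1}|$.
\item In the second stage, each copy is wholly included or is met in $A_e$. Since $h_1(A_e)\le N-1=|A_e\cap X_1|$, the contribution is at most $|W|$.
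\item In the third stage, each copy is wholly included or wholly excluded. The contribution is $|W'|$.
\end{enumerate}
Subtracting $|W|+|W'|$ gives the required bound.

For $e\in Y_1$, define $W$ and $W'$ using the third coordinate in place of the second. The first stage contributes $|W|$. The second contributes at most $|W'|$, because now $N-1=|A_e\cap Y_1|$. The third contributes at most $(1-N^{-k-1})|X_{k+1}|$. The same bound follows. \qed

\section{Two Open Cases on Small Networks}\label{sec:small}

\subsection{The First Hard Example}
Let $X=\{1,2,3\}$ and $Y=\{4,5,6\}$, and write sets of channels as strings of digits. Example~5 of \cite{CT} is the Class-II pattern
\[
\cA=\{245,\ 236,\ 146,\ 135,\ 124\}.
\]
It is shown there that $\tsh^{\II}=7/3$ and $\trt=3$. Finding an optimal linear code was left open.

\begin{Theorem}\label{thm:example}
For this pattern, $\tlin^{\II}=5/2$ and $\tau^{\II}\ge33/14>7/3$.
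\end{Theorem}
\begin{proof}
\emph{A linear code.} Take independent bits $a,b,c$. On channels $1,\dots,6$, send respectively
\[
a,\quad b,\quad c,\quad a+b+c,\quad a+c,\quad b+c .
\]
In addition, route one fresh bit along each of the paths $(1,5)$, $(2,6)$, $(3,5)$ and $(3,6)$. Each layer has rank $7$. The first four wiretap sets have rank $2+3$, and the last has rank $3+2$. Lemma~\ref{lem:lin} gives $\tlin^{\II}\le5/2$.

\emph{Shannon-type estimates.} Consider any Class-II code, and write $m=H(M)$ and $k=H(K)$. Each layer has entropy $k+m$. Each wiretap set satisfies $H(A)=H(A|M)\le k$. Hence
\[
H(1|236)\ge m,\qquad H(2|135)\ge m,\qquad H(5|146)\ge m .
\]
It follows that $H(1245)\ge H(15)+H(2|135)\ge H(15)+m$, and that $H(15)\ge H(1)+H(5|146)\ge2m$. Put $u=H(4|1)$ and $v=H(4|2)$. Since $H(145)\le H(15)+u$, we have
\begin{equation}\label{eq:e1}
H(145)-H(1245)\le u-m,\qquad H(1245)\ge3m,\qquad H(14)\ge m+u .
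\end{equation}
The pattern is invariant under the simultaneous exchange $1\leftrightarrow2$, $5\leftrightarrow6$, which swaps $u$ and $v$. So every estimate has a mirror image.

Let $\Delta=I(1;2|45)+I(1;2|46)+I(5;6|4)-I(1;2|4)$. Expanding in entropies gives
\begin{align*}
\Delta={}&[H(145)-H(1245)]+[H(246)-H(1246)]\\
&+H(245)+H(146)+H(124)-H(456)-H(14)-H(24).
\end{align*}
Expand the three mutual informations below in the same way. Then \eqref{eq:e1} and its mirror image give
\begin{align}
\Delta&\le2k-5m,&I(2;5|14)&\le k-2m,\label{eq:e2}\\
I(1;2|45)&\le k-m+u-H(45),&I(1;5|24)&\le2k-4m-v.\label{eq:e3}
\end{align}
Add the first inequality of \eqref{eq:e3} to its mirror image. Using $u,v\le H(4)$ and $H(45)+H(46)\ge k+m+H(4)$, we get $H(4)\ge3m-k$. Hence $H(45)+H(46)\ge4m$. Summing \eqref{eq:e3} and its mirror image now gives
\begin{equation}\label{eq:e4}
I(1;2|45)+I(1;5|24)+I(1;2|46)+I(2;6|14)\le6k-14m .
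\end{equation}

\emph{Linear codes.} Ingleton's inequality \cite{Ingleton} states that linear variables satisfy $I(A;B)\le I(A;B|C)+I(A;B|D)+I(C;D)$. Applied modulo the span of channel $4$, it gives $\Delta\ge0$. By \eqref{eq:e2}, $k/m\ge5/2$.

\emph{Arbitrary codes.} Dougherty, Freiling and Zeger \cite[Eq.~(37)]{DFZ11} proved that all finite random variables satisfy
\[
2I(A;B)\le5I(A;B|C)+3I(A;C|B)+I(B;C|A)+2I(A;B|D)+2I(C;D).
\]
Apply this to $(A,B,C,D)=(1,2,5,6)$, conditioned on each value of channel $4$, and average. The result is
\[
2\Delta+3I(1;2|45)+3I(1;5|24)+I(2;5|14)\ge0 .
\]
Add the mirror image, and use \eqref{eq:e2} and \eqref{eq:e4}:
\[
0\le4(2k-5m)+3(6k-14m)+2(k-2m)=28k-66m. \qedhere
\]
\end{proof}

\begin{Remark}
The bound $\tsh^{\II}\le7/3$ was obtained by computer in \cite{CT}. The following witness allows a check by hand. Give the channels the weights $w=(3,3,4,2,4,4)$. Let $\rho$ equal $0$ on $\emptyset$, $6$ on $15$ and $26$, $7$ on the five wiretap sets, $9$ on $1245$ and $1246$, and $10$ on $E$. Put $h(S)=\min_F(\rho(F)+w(S\setminus F))$, where $F$ runs over these eleven sets. Every two of them satisfy $\rho(F)+\rho(F')\ge h(F\cup F')+h(F\cap F')$, which makes $h$ a polymatroid. It has $h(X)=h(Y)=h(E)=10$. Now adjoin $M$ and $K$ with ranks $3$ and $7$, as in the proof of Lemma~\ref{lem:link}.
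\end{Remark}

\subsection{Optimality of Routing on $(2,n)$ Networks}

\begin{Theorem}\label{thm:two}
Every wiretap pattern on a $(2,n)$ network has $\tsh=\tau=\trt$ in both classes. The same holds for $(n,2)$ networks in Class-II.
\end{Theorem}
\begin{proof}
For a nondecreasing supermodular function $g$ on $Y$ with $g(\emptyset)=0$, let
\[
P(g)=\{r\in\mathbb R_{\ge0}^Y:\ r(J)\ge g(J)\text{ for all }J\subseteq Y\}.
\]
We use the sum and intersection theorems for these polyhedra \cite[Chs.~44 and 46]{Sch03}:
\[
P(g+g')=P(g)+P(g'),\qquad\min_{r\in P(g)\cap P(g')}r(Y)=\max_{J\subseteq Y}\big(g(J)+g'(Y\setminus J)\big).
\]
Let $X=\{x_1,x_2\}$, and let $h$ be any polymatroid that satisfies the Class-I constraints. The functions
\[
g_0(J)=h(Y|Y\setminus J),\qquad g_1(J)=h(Y|x_2,Y\setminus J),\qquad g_2(J)=h(Y|x_1,Y\setminus J)
\]
are nondecreasing and supermodular, and they vanish at $\emptyset$. Since $X$ determines $Y$,
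\[
g_1(J)+g_2(J)+g_0(Y\setminus J)\le h(x_1|x_2,Y\setminus J)+h(x_2|x_1,Y\setminus J)+h(Y\setminus J)\le h(X).
\]
So there are $r_1\in P(g_1)$ and $r_2\in P(g_2)$ with $r_1+r_2\in P(g_0)$ and $r_1(Y)+r_2(Y)\le h(X)$.

Give the path $(x_i,y)$ the weight $r_i(y)$. Let $A$ be a wiretap set, and put $J=Y\setminus A$. The paths that avoid $A$ have total weight $r_1(J)$ if $x_2\in A$, weight $r_2(J)$ if $x_1\in A$, and weight $(r_1+r_2)(J)$ otherwise. In each case the weight is at least $h(Y|A)\ge h(M)$. By \eqref{eq:basic}, $1+\trt\le h(X)/h(M)\le1+h(K)/h(M)$. Hence $\trt\le\tsh^{\I}$, which proves the first claim.

The second claim follows because the definitions of $\trt$ and $\tsh^{\II}$ are symmetric in the two layers.
\end{proof}

\section{Conclusion}\label{sec:end}
On the three-node wiretap network, linear codes need not be optimal and the Shannon bound need not be tight. This holds in both decoding classes. For linear codes and for routing, we have determined the worst-case loss exactly as a function of the optimal ratio. Table~\ref{tab:sum} compares the results with those of \cite{CT}.

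\begin{table}[!htb]
\centering
\caption{A summary of the results}\label{tab:sum}
\begin{tabular}{|l|l|l|}
\hline
Question & In \cite{CT} & In this paper\\ \hline
Linear codes versus routing & factor $3/2$ & $t$ versus $t^2+2t$ in the limit; best possible\\ \hline
Nonlinear versus linear codes & conjectured equal & $t$ versus $t^2+2t$ in the limit; best possible\\ \hline
Shannon bound versus $\tau$ & conjectured equal & strict gap in Class-I; unbounded factor in Class-II\\ \hline
First hard example (Class-II) & $7/3\le\tau\le\tlin\le3$ & $33/14\le\tau\le\tlin=5/2$\\ \hline
Routing on $(2,n)$ networks & optimal for $n\le3$ & optimal for all $n$\\ \hline
\end{tabular}
\end{table}

Several questions remain. The constant $N'$ in Theorem~\ref{thm:shannon} comes from compactness, and we do not know whether the gap between $\tsh$ and $\tau$ can reach the quadratic limit \eqref{eq:quad}. In Class-I, we do not know whether $\tau/\tsh$ is unbounded. The exact value of $\tau^{\II}$ in Theorem~\ref{thm:example} is also open, as is the second hard example of \cite{CT}.

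\end{document}
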